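# Knockoff Inference under Gaussian Differential Privacy at a Sparsity-Free Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ observations and $s$ relevant variables among $p$, the private knockoff procedure of Cai, Fan and Gao (2025) needs additional signal of order $\sqrt s\log p/(n\mu)$ to achieve $\mu$-Gaussian differential privacy. The privacy term in their minimax lower bound is only $\sqrt{\log(p/s)}/(n\mu)$. We close this gap by removing the factor $\sqrt s$. Our knockoff procedure is exactly private, controls the false discovery rate in finite samples, and requires no sensitivity bound. In the linear model with $n\gtrsim s\log(p/s)$, we prove that the minimax signal strength has order

$$
\sigma\sqrt{\frac{\log\{p/(s\wedge n\mu^2)\}}{n}}+\sigma\frac{\sqrt{\log(p/s)}}{n\mu}
$$

when $n\mu\gtrsim\sqrt{s\log(p/s)}$. Below this privacy budget no signal strength suffices. The procedure takes exponential time.

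## 1 Introduction

Many studies record a response $Y$ with a long list of covariates $X=(X_1,\dots,X_p)^T$ and ask which covariates matter. Let $\mathcal S_0$ be the Markov blanket of $Y$, assumed unique, and let $s=|\mathcal S_0|$. A selected set $\widehat S$ is judged by its false discovery rate (FDR) and its power,

$$
\mathrm{FDR}=\mathbb E\frac{|\widehat S\setminus\mathcal S_0|}{1\vee|\widehat S|},\qquad \mathrm{Power}=\mathbb E\frac{|\widehat S\cap\mathcal S_0|}{s}.
$$

Knockoffs (Barber and Candès, 2015), in the model-X form of Candès et al. (2018), control the FDR without a model for $Y$ given $X$. When the records are confidential, the selected set must also protect them. We use $\mu$-Gaussian differential privacy ($\mu$-GDP; Dong et al., 2022).

Private FDR control began with Dwork et al. (2021). Their method, like those of Xia and Cai (2023) and Kuang et al. (2026), selects hypotheses one at a time and divides the privacy budget among them. Tao and Javanmard (2025) instead privatize the data by random projection. The work closest to ours is Cai, Fan and Gao (2025), hereafter CFG, who combine one-at-a-time selection with knockoffs. For marginal correlations of bounded data, their Theorem 3 guarantees high power at signal strength of order

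$$
\sqrt{\log p/n}+\sqrt s\,\log p/(n\mu).
$$

Their Theorem 4 shows that order $\sqrt{\log(p/s)}\,\{n^{-1/2}+(n\mu)^{-1}\}$ is necessary in the linear model. They conclude optimality when $s$ and $\mu$ are constant.

A related literature studies private support recovery (Thakurta and Smith, 2013; Roy et al., 2024). Gu and Cai (2026) obtain minimax rates for exact recovery under $(\epsilon,\delta)$-privacy, with a privacy term that is free of $s$ for moderate $\delta$. Zhu and Wang (2022) similarly avoid composition in top-$k$ selection. The stability mechanisms in these two papers use propose-test-release (Dwork and Lei, 2009) to publish an unperturbed set. An output can then be possible on one dataset and impossible on a neighbor, so they are not $\mu$-GDP for any finite $\mu$. CFG also expect this approach to give only approximate privacy.

We show that a sparsity-free cost is possible under exact GDP. Our procedure follows a noisy stability test with a randomized release whose privacy loss grows only linearly with the instability of the data. It keeps the privacy and FDR guarantees of CFG and attains the privacy term in their lower bound. That term is dominated by sampling error once $n\mu^2\gtrsim1$, whereas their guarantee needs $n\mu^2\gtrsim s\log p$. We also strengthen the other term in their lower bound, which determines the minimax rate. The upper bound extends to correlated designs and to coefficients of unbounded size.

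Section 2 gives background. Section 3 presents the procedure and the main results. Section 4 verifies the stability condition for two selectors, and Section 5 discusses limitations. The proofs are in the Supplement.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=x\vee0$, $x_-=(-x)_+$, and $\triangle$ for symmetric difference. The standard normal distribution function and density are $\Phi$ and $\varphi$. A random vector $Z$ is *regular* if $\|v^TZ\|_{\psi_2}\le B$ and $\mathbb E(v^TZ)^2\ge B^{-2}$ for all unit $v$. It is *isotropic* if $\mathbb EZZ^T=I$. Positive constants $c,C$ depend only on $B$ and the error levels $q,\eta$, and may change between occurrences. Throughout,

$$
L=\log(p/s),\qquad s_\mu=s\wedge n\mu^2 .
$$

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in one row. A mechanism $\mathcal M$ with finitely many outputs is $\mu$-GDP if and only if

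$$
\big|\Phi^{-1}(\mathbb P\{\mathcal M(D)\in E\})-\Phi^{-1}(\mathbb P\{\mathcal M(D')\in E\})\big|\le\mu \tag{1}
$$

for all neighbors $D,D'$ and all events $E$. Equal probabilities are understood to satisfy (1).

We use the following facts from Dong et al. (2022). Adding $N(0,\mu^{-2})$ noise to a statistic of sensitivity one is $\mu$-GDP. The property is preserved by post-processing and by mixing over data-independent randomness. On datasets differing in $t$ rows, the two output laws are a post-processing of $N(0,1)$ and $N(t\mu,1)$. They therefore satisfy

$$
\mathrm{KL}\le t^2\mu^2/2,\qquad \chi^2\le e^{t^2\mu^2}-1. \tag{2}
$$

### 2.2 Model-X Knockoff Framework

A knockoff vector $\widetilde X$ is independent of $Y$ given $X$, and the law of $(X,\widetilde X)$ is invariant under swapping any $X_j$ with $\widetilde X_j$. Swaps at indices outside $\mathcal S_0$ also preserve the law of $(X,\widetilde X,Y)$ (Candès et al., 2018).

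The observations are i.i.d. As in CFG, each knockoff row is generated from the corresponding covariate row and independent randomness. Given this randomness, neighboring datasets remain neighbors after augmentation. We write $Z\in\mathbb R^N$ for a row of the design, so $N=2p$ with knockoffs and $N=p$ without them.

### 2.3 Stability of Selectors

For $K\subset[n]$, let $D_K$ be the indexed rows of $D$ that lie in $K$. A *selector* is any measurable rule $\mathcal A$ mapping such a subsample to a subset of $[N]$.

**Definition 1.** Fix an integer $r\ge0$ and a real $k>0$. A set $J\subset[n]$ is a *witness* for $S\subset[N]$ if

$$
|\mathcal A(D_K)\triangle S|\le r+\Big(\frac{n-|K|}{k}\Big)^2\qquad\text{for all }K\subset J. \tag{3}
$$

Let $d(D,S)$ be the least value of $n-|J|$ over witnesses, or $\infty$ if there is none. The selector is *$(r,k)$-stable around $S$* if $d(D,S)=0$.

A stable selector makes at most $r$ mistakes on the full data, and causing $h$ more takes $k\sqrt h$ deletions. Stability is needed only for power, and only with high probability.

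## 3 Differentially Private Knockoff Inference

**Algorithm 1 (Knockoff inference with a stability test).**

*Input:* data, selector $\mathcal A$, parameters $r,k$ and $\lambda>0$, privacy level $\mu\le1$, FDR level $q\in(0,1)$.

1. Generate knockoffs. Swap each column with its knockoff independently with probability $1/2$, and call the resulting dataset $D$.
2. Compute $g(D)=\min_Sd(D,S)-k/4$ and $\rho(D,S)=(4d(D,S)/k-1)_+$. For $A\subset[N]$, set
$$
\mathcal L(D,A)=\min_S\{2\rho(D,S)^2+|S\triangle A|\}.
$$
3. Draw $G\sim N(0,1)$. If $g(D)+2G/\mu>0$, abstain and set $A=\emptyset$. Otherwise draw $A$ from $Q_D(A)\propto e^{-\lambda\mathcal L(D,A)}$.
4. Undo the swaps in $A$. Let $\widetilde W_j=\mathbb 1(j\in A)-\mathbb 1(j+p\in A)$ and $S^\pm=\{j\in[p]:\widetilde W_j=\pm1\}$.

*Output:* $S^+$ if $1+|S^-|\le q|S^+|$, and $\emptyset$ otherwise.

The *plain version* applies Steps 2 and 3 to the original data, with $N=p$, and outputs $A$. For a budget $\mu>1$, either version is run with $\mu=1$.

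**Theorem 1.** For every selector, both versions are $\mu$-GDP provided that

$$
k\mu\ge400\,(\sqrt\lambda+\lambda\sqrt r). \tag{4}
$$

The number of selected variables does not appear in (4). To see why this is possible, take $r=0$. A support with $h$ mistakes is about $k\sqrt h$ rows away, and over that distance GDP allows its probability to fall to about $e^{-\mu^2k^2h/2}$. There are at most $N^h$ such supports. Both exponents are linear in $h$, so one condition on $k\mu$ handles every $h$.

Several ingredients are borrowed. Step 3 uses the exponential mechanism (McSherry and Talwar, 2007), with a score related to inverse sensitivity (Asi and Duchi, 2020; Hopkins et al., 2023). Witnesses adapt the stable subsets of Linder et al. (2025). The minimum defining $\mathcal L$ is a quadratic analogue of the extension of Borgs et al. (2018). Redberg et al. (2023) test data-dependent privacy losses under approximate privacy. Random swapping is a standard way to symmetrize knockoff statistics.

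### 3.1 Exact Finite-Sample FDR Control

**Theorem 2.** Algorithm 1 has $\mathrm{FDR}\le q$ for every selector, all parameter values, and every law of $Y$ given $X$.

### 3.2 Power Analysis

**Theorem 3.** Suppose that, with probability at least $1-\kappa$, the selector is $(r,k)$-stable around the set of columns of $D$ holding the relevant original variables. Let $h$ be an integer with $1\vee4r\le h\le N$, let $\lambda\ge4\log(eN/h)$, and assume (4).

Then the output of the plain version differs from $\mathcal S_0$ in at most $h-1$ variables with probability at least $1-\kappa-2e^{-\lambda/4}$. The same holds for Algorithm 1 if $h\le q(s+1)/(1+q)$. In particular,

$$
1-\mathrm{Power}\le(h-1)/s+\kappa+2e^{-\lambda/4}.
$$

For $h=1$ the extra condition reads $s\ge1/q$, which Theorem 3 of CFG also requires.

We now turn to their minimax problem. Let $Y=X^T\beta+\sigma\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $X$, and let $\mathcal S_0=\operatorname{supp}\beta$. Define

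$$
\Theta(a)=\{\beta:\|\beta\|_0=s,\ \beta_j\in\{0,\pm a\}\},\qquad
\Theta_+(a)=\{\beta:\|\beta\|_0=s,\ \min_{j\in\mathcal S_0}|\beta_j|\ge a\}.
$$

The first is the class used by CFG. A procedure *succeeds* on a class if it is $\mu$-GDP and has FDR at most $q$ and power at least $1-\eta$ at each member. It may depend on $s,a,\sigma$ and the law of the design. Our main result is the following.

**Theorem 4.** Fix $q,\eta>0$ with $q+\eta<1$. Let $X$ be regular and isotropic, $1\le s\le cp$, $n\ge CsL$ and $\mu>0$. Put

$$
\psi=\sqrt{\frac{\log(p/s_\mu)}{n}}+\frac{\sqrt{L}}{n\mu}.
$$

1. If $n\mu\le c\sqrt{sL}$ or $a\le c\sigma\psi$, no procedure succeeds on $\Theta(a)$.
2. If $n\mu\ge C\sqrt{sL}$ and $a\ge C\sigma\psi$, the plain version with suitable inputs succeeds on $\Theta(a)$. If also $n\ge s\log^2(en)$, the same is true on $\Theta_+(a)$.
3. Part 2 does not need isotropy. If $(X,\widetilde X)$ is regular and $s\ge1/q$, it also holds for Algorithm 1.

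The privacy term in the lower bound of CFG is therefore the right one at every sparsity covered by the theorem. Their sampling term can be too small. For $s\asymp p$ and $n\mu^2=1$, part 1 exceeds their bound by a factor of order $\sqrt{\log p}$.

When the first term of $\psi$ dominates, the same arguments give the leading constant.

**Theorem 5.** Keep $q,\eta,X$ as in Theorem 4 and fix $\epsilon\in(0,1)$. Let $n\to\infty$ with $s\log p=o(n)$, $\log n=o(\mu\sqrt n)$ and $\log\log n=o(L)$. Put

$$
a^\sharp=\frac{\sigma}{\sqrt n}\Big\{\sqrt{2\log(p/s_\mu)}+\sqrt{2\log(s/s_\mu)}\Big\}.
$$

For large $n$, no procedure succeeds on $\Theta(a)$ if $a\le(1-\epsilon)a^\sharp$, and some procedure succeeds if $a\ge(1+\epsilon)a^\sharp$.

At $s_\mu=s$ this formula is the non-private boundary for almost full recovery and multiple testing. At $s_\mu=1$ it is the boundary for exact recovery (Butucea et al., 2018; Abraham et al., 2024).

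Theorem 3 of CFG allows some relevant variables to be weak. A square-root cost then returns, but in the number of weak variables.

**Proposition 6.** Keep $q,\eta,X$ as in Theorem 4. Let $\mu\le1$, $s\le cp$ and $1\le s_w\le(1-q-\eta)s/8$. Suppose a procedure succeeds on all $\beta$ with $\|\beta\|_0=s$ that have at least $s-s_w$ entries of magnitude at least $a$. Then $a\ge c\sigma\sqrt{s_w}/(n\mu)$.

Corollary 7 below attains this privacy term up to logarithmic factors when $s_w/s$ is small.

## 4 Stability Analysis of Selectors

### 4.1 Marginal Correlation

No regression model is assumed in this subsection. Suppose $\|Y\|_{\psi_2}\le C_y$ and $\|v^TZ\|_{\psi_2}\le C_x$ for all unit $v$, and put $\nu=C_xC_y$.

Let $T_j(D_K)=n^{-1}\sum_{i\in K}Y_iZ_{ij}$. Define scores by either $U_j=|T_j|$ or $U_j=|T_j|-|T_{j'}|$, where $j'$ is the knockoff partner of column $j$. Given $t$ and $m$, the *marginal selector* returns $\{j:U_j>t\}$ if this set has at most $4m$ elements, and $\emptyset$ otherwise.

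For a margin $b>0$, call column $j$ *clear* for $S$ if $j\in S$ and $U_j(D)>t+b$, or if $j\notin S$ and $U_j(D)\le t-b$.

**Lemma 1.** Let $1\vee r\le m\le N$, $b\ge C\nu\sqrt m\log(eN/m)/n$ and $k=cnb/\{\nu\log(en)\}$. With probability at least $1-1/N$, the marginal selector is $(r,k)$-stable around every $S$ with $|S|\le m$ for which at most $r$ columns are not clear.

**Corollary 7.** Let $W_j=|T_j|-|T_{j+p}|$ on the unswapped data. Assume $\mathbb P(\max_j|W_j-w_j|\ge\ell_n)\le\kappa_n$, where $w_j=0$ outside $\mathcal S_0$. Let $p\ge2$, $\mu\le1$ and $s\le m\le p$. Suppose all but $s_w$ relevant variables satisfy $w_j>2\ell_n+2b$, where

$$
b=\frac{C\nu}{n}\Big\{\frac{\log(en)}{\mu}\big(\sqrt{\log p}+\sqrt{s_w}\log p\big)+\sqrt m\log p\Big\}.
$$

If $1\vee8s_w\le q(s+1)/(1+q)$, then Algorithm 1 can be tuned to be $\mu$-GDP with

$$
1-\mathrm{Power}\le8s_w/s+\kappa_n+1/p.
$$

The last term in $b$ does not involve $\mu$. It is at most of the usual sampling order $\nu\sqrt{\log p/n}$ when $m\log p\le n$. For $s_w=0$, the privacy factor $\sqrt m\log p$ of CFG becomes $\log(en)\sqrt{\log p}$. We assume a jointly sub-Gaussian design where they assume bounded coordinates.

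### 4.2 Linear Regression

A tournament of robust tests, in the tradition of Birgé (1983), removes the factor $\log(en)$.

**Lemma 2.** Let $Y=Z^T\theta+\sigma\varepsilon$ with $Z$ regular, and put $\tau=a/\sigma$. Suppose $1\le m\le N$, $r<N$, and

$$
n\ge Cm\log(eN/m),\qquad n\tau^2\ge C\log\{2eN/(r+1)\}.
$$

Let $k=cn(\tau\wedge m^{-1/2})$. There is a selector that, for each $\theta\in\{0,\pm a\}^N$ with $\|\theta\|_0\le m$, is $(r,k)$-stable around $\operatorname{supp}\theta$ with probability at least $1-1/N$. If $n\ge m\log^2(en)$, the nonzero entries may have any magnitudes at least $a$.

Only an upper bound $m$ on the sparsity is used. For example, take $r=0$, $h=1$ and $\lambda=4\log(ep)$ in Theorem 3. Under the sample size conditions of Lemma 2, with $\mu\le1$ and $p\ge2$, the plain version then recovers $\mathcal S_0$ exactly with probability at least $1-2/p$ whenever

$$
n\mu\ge C\sqrt{m\log p},\qquad a\ge C\sigma\sqrt{\log p}\,\{n^{-1/2}+(n\mu)^{-1}\}.
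$$

## 5 Discussions

Under GDP, sparsity determines the smallest budget at which selection is possible, namely $n\mu\asymp\sqrt{s\log(p/s)}$. Above that budget, no power of $s$ enters the required signal strength.

These results concern statistical limits. Algorithm 1 searches over subsets of rows and columns, and we do not know whether a polynomial-time procedure attains the same rate. Other open points are adaptation to $\sigma$, the condition $n\ge s\log^2(en)$ for $\Theta_+(a)$, and the logarithmic gap between Proposition 6 and Corollary 7.

# Supplement

## A Proof of Theorems and Propositions

### A.1 Proof of Theorem 1

Condition on the randomness of Step 1. By post-processing, it suffices to treat Step 3, with abstention recorded as a separate symbol $\bot$. Let $D,D'$ be neighbors differing in row $i$, and put $\delta=4/k$.

*Step 1: the scores.* Subsets of witnesses are witnesses, and whether $\emptyset$ is a witness does not depend on the data. So the family of $S$ with $d(D,S)<\infty$ is data-independent. It contains $\mathcal A(D_\emptyset)$, and all minima are taken over it.

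If $J$ is a witness for $S$ in $D$, then $J\setminus\{i\}$ is one in $D'$. Hence $d(\cdot,S)$ and $g$ have sensitivity at most one, and $\rho(\cdot,S)$ has sensitivity at most $\delta$.

Take largest witnesses $J,J'$ for $S,S'$ in $D$, and write $\rho,\rho'$ for the two scores. Applying (3) to $K=J\cap J'$ gives

$$
|S\triangle S'|\le2r+2\lfloor x^2\rfloor,\qquad x=\{d(D,S)+d(D,S')\}/k\le(\rho+\rho'+2)/4.
$$

If $x<1$, the floor vanishes. If $x\ge1$, then $\rho+\rho'\ge2$, so $x\le(\rho+\rho')/2$. In both cases

$$
|S\triangle S'|\le2r+\rho(D,S)^2+\rho(D,S')^2. \tag{5}
$$

*Step 2: the privacy loss of $Q_D$.* Let $S_*$ minimize $\rho(D,\cdot)$, with value $\rho_*=\delta g(D)_+$. Let $S$ attain the minimum in $\mathcal L(D,A)$, with score $\rho$. Comparing $S$ with $S_*$ and using (5),

$$
2\rho^2\le2\rho_*^2+|S\triangle S_*|\le3\rho_*^2+\rho^2+2r.
$$

Thus $\rho\le2\rho_*+\sqrt{2r}$. Using the same $S$ for $D'$ gives $\mathcal L(D',A)-\mathcal L(D,A)\le4\delta\rho+2\delta^2$. The reverse difference is bounded in the same way, with $\rho_*+\delta$ in place of $\rho_*$. Therefore, for every $A$,

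$$
|\mathcal L(D,A)-\mathcal L(D',A)|\le8\delta\rho_*+6\delta\sqrt r+10\delta^2.
$$

Put $z=-\mu g(D)/2$, so that the test passes with probability $\Phi(z)$. By (4), $\delta\sqrt\lambda$ and $\delta\lambda\sqrt r$ are at most $\mu/100$. Accounting for the normalizing constants,

$$
\max_A\Big|\log\frac{Q_D(A)}{Q_{D'}(A)}\Big|\le\frac{32\lambda\delta^2z_-}{\mu}+12\lambda\delta\sqrt r+20\lambda\delta^2\le\epsilon_D:=\frac{\mu(1+z_-)}8.
$$

*Step 3: the test.* By taking complements, it suffices to check (1) for nonempty events $E$ not containing $\bot$. Let $x=\Phi(z)Q_D(E)$ and $x'=\Phi(z)Q_{D'}(E)$.

Both $x/x'$ and $(1-x)/(1-x')$ lie in $[e^{-\epsilon_D},e^{\epsilon_D}]$, so the logits of $x$ and $x'$ differ by at most $2\epsilon_D$. Comparing a square with its inscribed disc gives $4\Phi(t)\{1-\Phi(t)\}\le e^{-t^2/2}$. Hence $\operatorname{logit}\Phi$ has derivative at least one, and $|\Phi^{-1}(x)-\Phi^{-1}(x')|\le2\epsilon_D$.

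If $z<0$, then $\Phi^{-1}(x)$ and $\Phi^{-1}(x')$ lie in $(-\infty,z]$, where $(\log\Phi)'=\varphi/\Phi\ge|z|$. Combining the two bounds,

$$
|\Phi^{-1}(x)-\Phi^{-1}(x')|\le\epsilon_D\min(2,1/z_-)\le3\mu/8.
$$

Finally, replace $g(D)$ by $g(D')$ in $x'$, keeping $Q_{D'}$ fixed. This changes $\Phi^{-1}(x')$ by at most $\mu/2$, because the test is $\mu/2$-GDP and a draw from a fixed law is post-processing. The total is less than $\mu$. ∎

### A.2 Proof of Theorem 2

Given the swaps on $\mathcal S_0$, the law of $D$ does not depend on the swaps outside $\mathcal S_0$. The latter are therefore independent of the former and of the set drawn in Step 3, jointly.

Condition on that set and on the swaps on $\mathcal S_0$. The magnitudes $|\widetilde W_j|$ are then fixed, and the nonzero null statistics have independent fair signs. Suppose there are $m_0$ of them and $M$ are positive. The output rule bounds the false discovery proportion by $qM/(1+m_0-M)$. For $M\sim\mathrm{Bin}(m_0,1/2)$, this has mean $q(1-2^{-m_0})$. ∎

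### A.3 Proof of Theorem 3

Work on the stability event, and let $S_0$ be the relevant columns of $D$. Then $g(D)=-k/4$, so the test fails with probability $\Phi(-k\mu/8)\le e^{-\lambda/4}$. By (5) and $\rho(D,S_0)=0$,

$$
|A\triangle S_0|-2r\le\mathcal L(D,A)\le|A\triangle S_0|.
$$

So $Q_D$ is at most $e^{2\lambda r}$ times the law that flips the membership of each column independently with probability $1/(1+e^\lambda)$. Hence

$$
Q_D(|A\triangle S_0|\ge h)\le e^{2\lambda r}\binom Nh e^{-\lambda h}\le e^{-\lambda h/4}.
$$

This proves the claim for the plain version.

When $|A\triangle S_0|\le h-1$, we have $\widetilde W_j=\mathbb 1(j\in\mathcal S_0)$ for all but $h-1$ indices. Thus $|S^+\triangle\mathcal S_0|\le h-1$. Moreover $1+|S^-|\le h\le q(s-h+1)\le q|S^+|$, so Algorithm 1 outputs $S^+$. ∎

### A.4 Proof of Theorem 4

Write $\tau=a/\sigma$ and $V=n\tau^2$.

**Upper bounds.** Since $n\ge CsL$, replacing $\mu>1$ by $1$ preserves the budget condition and at most doubles $\psi$. So assume $\mu\le1$. With $\epsilon=(q\wedge\eta)/5$, choose

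$$
h=\lceil\epsilon s\rceil,\qquad\lambda=4\log\frac{eN}{\epsilon s},\qquad r=\Big\lfloor\frac{\epsilon s}4\wedge\frac{n\mu^2}L\Big\rfloor.
$$

Then $\lambda\le CL$ and $r+1\ge\epsilon s_\mu/(4L)$. It follows that $\log\{2eN/(r+1)\}\le C\log(p/s_\mu)$, so Lemma 2 applies with $m=s$ and $k=cn(\tau\wedge s^{-1/2})$. Also

$$
(\sqrt\lambda+\lambda\sqrt r)/\mu\le C(\sqrt L/\mu+\sqrt{nL}).
$$

The hypotheses make both $n\tau$ and $n/\sqrt s$ as large a multiple of the right side as we need. So (4) holds.

We have $e^{-\lambda/4}\le\epsilon$, and $1/N\le\epsilon$ because $1\le s\le cp$. By Theorem 3, the plain version makes fewer than $\epsilon s$ mistakes with probability at least $1-3\epsilon$. Its power loss is at most $4\epsilon\le\eta$, and its FDR is at most $3\epsilon+\epsilon/(1-\epsilon)\le q$.

For Algorithm 1, condition on the swaps. The data $D$ follow a linear model with the design law of $(X,\widetilde X)$ and a permuted coefficient vector, so Lemma 2 applies again. Either $h=1$ or $h\le2\epsilon s$, and in both cases $h\le q(s+1)/(1+q)$. Theorems 1–3 give part 3.

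**Lower bounds.** Let $\gamma=1-q-\eta$. Given a successful procedure, replace its output by $\emptyset$ whenever it has more than $2s/\gamma$ elements. Before this change, the true positive proportion minus the false discovery proportion has mean at least $\gamma$. On the discarded event, this difference is at most $\gamma/2$. The modified $\mu$-GDP procedure therefore satisfies

$$
|\widehat S|\le2s/\gamma\ \text{ always},\qquad\mathbb E_\beta|\widehat S\cap\mathcal S_0|\ge\gamma s/2\ \text{ on the class}. \tag{6}
$$

We first use the information and coupling argument of CFG. Let $\beta=a\mathbf 1_S$, with $S$ a uniform $s$-subset. Since $\mathbb P(H\subset S)\le e^{-L|H|}$ for each fixed $H$, every fixed $A$ satisfies

$$
\mathbb Ee^{L|A\cap S|}=\sum_{H\subset A}(e^L-1)^{|H|}\,\mathbb P(H\subset S)\le2^{|A|}.
$$

The Donsker–Varadhan inequality and (6) give, for $s\le cp$,

$$
I(S;\widehat S)\ge\gamma sL/2-(2s/\gamma)\log2\ge\gamma sL/4.
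$$

The mutual information is at most the largest KL divergence between two output laws. For any two supports, the one-row KL divergence is at most $s\tau^2$. Hence $V\ge\gamma L/4\ge1$.

By Pinsker's inequality, the two datasets can be coupled to differ in a $\mathrm{Bin}(n,t)$ number of rows, with $t\le1\wedge\tau\sqrt s$. Convexity of KL, (2) and $n\tau\sqrt s\ge1$ give

$$
I(S;\widehat S)\le\tfrac12\mu^2\min(n^2,\,2n^2s\tau^2).
$$

We have shown that

$$
V\ge cL,\qquad n\mu\ge c\sqrt{sL},\qquad\tau\ge c\sqrt L/(n\mu). \tag{7}
$$

It remains to prove $V\ge c\log\{s/(n\mu^2)\}$ when $n\mu^2<s$, in which case $\mu\le1$. We use the following lemma, proved in Section B.3.

**Lemma 3.** Let $X$ be regular and isotropic, $\mu\le1$, $s\le n\wedge cp$ and $\tau\le c$. If a $\mu$-GDP procedure satisfies (6) on $\Theta(a)$, then for every $x\in[0,1]$,

$$
c\le n\mu^2(1+V)^2e^{C\tau^2V}\Big\{\frac{e^{x^2V/2}}p+\frac{e^{(1-x)^2V/2}}s\Big\}. \tag{8}
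$$

If $\tau\le c$, then (8) and $V\ge1$ give $s/(n\mu^2)\le e^{CV}$. If $\tau>c$, then $V\ge c^2n$, while (7) gives $s/(n\mu^2)\le Cn$. The required bound follows in both cases. ∎

### A.5 Proof of Theorem 5

Let $\alpha_1=\sqrt{2\log(p/s_\mu)}$ and $\alpha_2=\sqrt{2\log(s/s_\mu)}$. Then $\alpha_1^2-\alpha_2^2=2L\to\infty$ and $s\alpha_1^2=o(n)$.

*Lower bound.* Suppose $\sqrt V\le(1-\epsilon)(\alpha_1+\alpha_2)$ and (6) holds. In particular $\tau\to0$.

If $\alpha_2>\epsilon\alpha_1/2$, then $s_\mu=n\mu^2$ and $\mu\le1$. With $x=\alpha_1/(\alpha_1+\alpha_2)$, the right side of (8) is at most $\exp\{-\epsilon\alpha_2^2/2+o(\alpha_1^2)\}$. This tends to zero, a contradiction.

If $\alpha_2\le\epsilon\alpha_1/2$, then $V/2\le(1-\epsilon/2)L$. Use $P_0,P_1$ and $\pi$ from Section B.3. Under $P_1^n$, the log-likelihood ratio against $P_0^n$ has mean $V/2$ and variance $O(V)$. Split at the value $(1-\epsilon/4)L$ and apply Chebyshev's inequality and (10). This gives

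$$
\gamma/2\le\pi(1)\le e^{(1-\epsilon/4)L}\pi(0)+O(1/L)\to0,
$$

again a contradiction.

*Upper bound.* We may assume $\mu\le1$. Put $b=\epsilon\sigma\alpha_1/(4\sqrt n)$. Rescaling the responses and adding independent Gaussian noise lowers $a$ while preserving $\sigma$ and privacy. So we may take $a=a^\sharp+4b$, and then $\|\beta\|_2=o(\sigma)$.

Use the plain version and the marginal selector with $U_j=|T_j|$, $m=s$ and $t=\sigma\alpha_1/\sqrt n+2b$. Each $YX_j$ has mean $\beta_j$, variance at most $(1+o(1))\sigma^2$, and sub-exponential norm $O(\sigma)$. Chernoff's bound gives, for $0\le y=o(\sqrt n)$,

$$
\mathbb P(|T_j-\beta_j|\ge\sigma y/\sqrt n)\le2e^{-(1-o(1))y^2/2}.
$$

A null column that is not clear has such a deviation with $y=\alpha_1+\epsilon\alpha_1/4$. A relevant one has it with $y=\alpha_2+\epsilon\alpha_1/4$. Since $pe^{-\alpha_1^2/2}=se^{-\alpha_2^2/2}=s_\mu$, the expected number of these columns is eventually at most $4s_\mu e^{-\epsilon^2\alpha_1^2/40}$.

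By Markov's inequality and Lemma 1, the selector is $(r,k)$-stable with probability tending to one, where

$$
r=\lfloor s_\mu e^{-\epsilon^2\alpha_1^2/80}\rfloor,\qquad k=c\epsilon\alpha_1\sqrt n/\log(en).
$$

The condition on $b$ in Lemma 1 holds because $sL=o(n)$.

Take $h=\lceil s/L\rceil$ and $\lambda=4\log(epL/s)\le C\alpha_1^2$. Eventually $4r\le h$. Since $s_\mu\le n\mu^2$,

$$
\frac{\sqrt\lambda+\lambda\sqrt r}{k\mu}\le\frac{C\log(en)}{\epsilon}\Big\{\frac1{\mu\sqrt n}+\alpha_1e^{-\epsilon^2\alpha_1^2/160}\Big\}\to0.
$$

Theorems 1 and 3 give privacy, power tending to one, and FDR tending to zero. ∎

### A.6 Proof of Proposition 6

Truncate the procedure so that (6) holds. Place the coefficients at uniformly random distinct positions. Give $s-s_w$ of them the value $a$, and give the others independent uniform values on $[0,a]$.

Let $\pi(u)$ be the probability of selecting a designated weak variable, given that its value is $au$. By exchangeability and (6),

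$$
\pi(1)\ge\gamma/2-s_w/s\ge3\gamma/8,\qquad\pi(0)\le4s/(\gamma p)\le\gamma/4.
$$

Integrate $\pi'$, differentiate the Gaussian likelihood, and sum over the set $H$ of weak variables. This gives

$$
\gamma s_w/8\le\tau\sum_{i=1}^n\mathbb E\sum_{j\in\widehat S\cap H}X_{ij}\varepsilon_i.
$$

Given $\beta$, the functions $X_j\varepsilon$ are centered and orthonormal. Inequality (9) below bounds the right side by $\tau n\mu\sqrt{2s_w}$. ∎

### A.7 Proof of Corollary 7

Use the difference scores with $t=\ell_n+b$. This selector commutes with swaps. With probability at least $1-\kappa_n$, all columns are clear except possibly the weak variables and their knockoffs. Apply Lemma 1 and Theorems 1 and 3 with $r=2s_w$, $h=1\vee8s_w$ and $\lambda=4\log(2ep)$. The choice of $b$ ensures both (4) and the condition of Lemma 1. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

For unit $v$ we have $\mathbb E\exp(|Yv^TZ|/\nu)\le2$. Apply Markov's inequality to each nonempty set $I$ of $d$ rows and each unit vector with $h$ nonzero entries $\pm h^{-1/2}$. There are at most $n^d(2eN/h)^h$ choices. A union bound gives, with probability at least $1-1/N$,

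$$
\frac1{\sqrt h}\sum_{j\in H}\Big|\sum_{i\in I}Y_iZ_{ij}\Big|\le C\nu\{d\log(en)+h\log(2eN/h)\}
$$

for all $I$ and $H$ with $|I|=d\ge1$ and $|H|=h\ge1$.

Delete $d$ rows. Let $h_0$ count the $T_j$ that move by more than $b/2$, and put $h=h_0\wedge m$. If $h\ge1$, the display bounds $nb\sqrt h/2$. Since $\sqrt h\log(2eN/h)\le C\sqrt m\log(eN/m)$, the condition on $b$ absorbs the second term on the right. Thus $\sqrt h\le C\nu d\log(en)/(nb)$, and the choice of $k$ gives $5h\le(d/k)^2$. This is also true for $h=0$.

At most $2h_0$ scores move by more than $b$, so thresholding makes at most $r+2h_0$ mistakes. If $h_0\le m$, the thresholded set has at most $4m$ elements and is returned. If $h_0>m$, any possible output makes at most $5m=5h$ mistakes. In both cases (3) holds. ∎

### B.2 Proof of Lemma 2

Let $\Omega$ be the set of $\omega\in\{0,\pm1\}^N$ with $\|\omega\|_0\le m$. Let $\Theta_\omega$ be the allowed coefficient vectors with sign pattern $\omega$. Put $\Delta_h=cn(1\wedge\tau\sqrt h)$.

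For each pair with $\|\omega-\omega'\|_0=h\ge1$, we construct below a statistic $f_{\omega\omega'}=-f_{\omega'\omega}$ of sensitivity at most one. Its mean is at least $2\Delta_h$ on $\Theta_\omega$ and at most $-2\Delta_h$ on $\Theta_{\omega'}$.

*The selector.* Let $e(D,\omega)$ be the maximum of $(\Delta_h-f_{\omega\omega'}(D))_+$ over $\omega'$ at distance $h>r$, or zero if there is none. The selector fills missing rows with zeros and returns the support of a minimizer $\widehat\omega$ of $e$, breaking ties in a fixed order.

By McDiarmid's inequality, the true pattern $\omega_0$ satisfies

$$
\mathbb P\{e(D,\omega_0)>0\}\le\sum_{r<h\le2m\wedge N}(2eN/h)^h\,e^{-2\Delta_h^2/n}.
$$

In this range, $h\log(2eN/h)$ is at most both $2m\log(eN/m)$ and $h\log\{2eN/(r+1)\}$. The hypotheses thus make each term at most $(2eN/h)^{-2h}\le N^{-2}$. So $e(D,\omega_0)=0$ with probability at least $1-1/N$.

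On this event, delete $d$ rows. Both $\omega_0$ and $\widehat\omega$ now have score at most $d$. If their distance $h$ exceeds $r$, adding their scores gives $2\Delta_h\le2d$. Since $h\le2m$, we have $\Delta_h\ge k\sqrt h$, and so $h\le(d/k)^2$. This proves stability.

*Tests for entries $\pm a$.* Here $\Theta_\omega=\{a\omega\}$. The total variation distance between the two one-row laws is

$$
\mathbb E\big[2\Phi(\tau|Z^T(\omega-\omega')|/2)-1\big]\ge c(1\wedge\tau\sqrt h),
$$

by regularity and the Paley–Zygmund inequality. Count the rows in a set attaining this distance, and center the count at the midpoint of its two means.

*Tests for arbitrary magnitudes.* The coefficients on the common support are now nuisance parameters. The next lemma, proved in Section B.4, handles them.

**Lemma 4.** Consider the linear model with a regular design of dimension $m'$, and fix a unit vector $v$. There are constants $c_0,C_0$ with the following property. If $n\ge C_0$, $m'\log^2(en)\le2n$ and $\sqrt n\le d\le c_0n$, then some estimator $\widehat t$ satisfies, for every $\theta$,

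$$
\mathbb P\Big\{\max_{|J|=n-d}|\widehat t(D_J)-v^T\theta|\le C_0\sigma d/n\Big\}\ge3/4.
$$

Apply it on $\operatorname{supp}\omega\cup\operatorname{supp}\omega'$ with $v=\operatorname{sign}(\omega-\omega')/\sqrt h$ and $d=\lfloor c_1n(1\wedge\tau\sqrt h)\rfloor$, where $c_1=c_0\wedge(3C_0)^{-1}$. The hypotheses give $d\ge\sqrt n$, and the error bound is at most $a\sqrt h/3$.

For $\theta\in\Theta_\omega$ and $\theta'\in\Theta_{\omega'}$ we have $v^T(\theta-\theta')\ge a\sqrt h$. So some number $t$ separates the two ranges of $v^T\theta$, with margin $a\sqrt h/2$ on each side.

Let $F(D)$ be the largest size of a set $J$ such that $\widehat t(D_K)>t$ for all $K\subset J$ of size $n-d$. Then $n-d-1\le F\le n$. Removing a changed row from $J$ shows that $F$ has sensitivity at most one. With probability at least $3/4$, it equals $n$ under $\Theta_\omega$ and $n-d-1$ under $\Theta_{\omega'}$.

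Thus $F-n+(d+1)/2$ has mean at least $(d+1)/4$ on the first class and at most $-(d+1)/4$ on the second. Use it for one ordering of the pair and its negative for the other. ∎

### B.3 Proof of Lemma 3

We use a fingerprinting, or score attack, argument (Bun et al., 2014; Cai, Wang and Zhang, 2023). The procedure need not be accurate between the points of $\Theta(a)$, so we add a change of measure.

*A one-row inequality.* Fix all rows but one, and draw that row $z$ from a law $P$. For centered $f_j\in L^2(P)$ and $\mu\le1$,

$$
\Big|\mathbb E\sum_{j\in\widehat S}f_j(z)\Big|\le\sqrt2\,\mu\max_A\Big\|\sum_{j\in A}f_j\Big\|_{L^2(P)}, \tag{9}
$$

where $A$ ranges over possible outputs. To prove this, let $Q_z$ be the output law and fix $z_0$. By centering, the expectation is the integral of $\{Q_z(A)/Q_{z_0}(A)-1\}\sum_{j\in A}f_j(z)$ against $P\otimes Q_{z_0}$. Now apply Cauchy–Schwarz, (2) and $e^{\mu^2}-1\le2\mu^2$.

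*Interpolation.* Draw a uniform $(s-1)$-subset $T$ and a uniform $j\notin T$. For $u\in[0,1]$, let $P_u$ be the one-row law with $\beta=a(\mathbf 1_T+ue_j)$. Let $\pi(u)$ be the probability that $j\in\widehat S$ under $P_u^n$, averaged over $(T,j)$. The law $P_0$ depends only on $T$, and $P_1$ depends only on $T\cup\{j\}$. So (6) gives

$$
\pi(1)\ge\gamma/2,\qquad\pi(0)\le4s/(\gamma p)\le\gamma/4. \tag{10}
$$

The derivative $\pi'(u)$ is the average over $(T,j)$ of

$$
\sum_{i=1}^n\int\mathbb P(j\in\widehat S\mid D)\,\dot P_u(dz_i)\,P_u^{n-1}(dz_{-i}), \tag{11}
$$

where $\dot P_u$ is the derivative of $P_u$ in $u$.

Let $V'=(n-1)\tau^2$, $t=(x-\frac12)V'$ and $\Lambda=\log(dP_1^{n-1}/dP_0^{n-1})$. Decompose $P_u^{n-1}=\xi_j^0P_0^{n-1}+\xi_j^1P_1^{n-1}$, where

$$
\xi_j^0=\frac{dP_u^{n-1}}{dP_0^{n-1}}\mathbb 1(\Lambda\le t),\qquad\xi_j^1=\frac{dP_u^{n-1}}{dP_1^{n-1}}\mathbb 1(\Lambda>t).
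$$

*Second moments of the weights.* With $\varepsilon$ the standardized residual under $P_0$, write

$$
R_{j,u}=dP_u/dP_0=\exp(u\tau X_j\varepsilon-u^2\tau^2X_j^2/2).
$$

For $\vartheta\in[0,2]$, Gaussian integration gives

$$
\mathbb E_0R_{j,u}^2R_{j,1}^{-\vartheta}=\mathbb E\exp\big[\tau^2X_j^2\{(2u-\vartheta)^2/2-u^2+\vartheta/2\}\big].
$$

For bounded $y$ and $\tau\le c$, we have $\mathbb Ee^{y\tau^2X_j^2}\le e^{y\tau^2+C\tau^4}$. Using $\mathbb 1(\Lambda\le t)\le e^{\vartheta(t-\Lambda)}$,

$$
\log\mathbb E_0(\xi_j^0)^2\le V'\{(2u-\vartheta)^2/2-u^2+\vartheta x\}+C\tau^2V.
$$

Choose $\vartheta=(2u-x)_+$. The expression in braces equals $x^2/2-(u-x)^2$ if $2u\ge x$, and $u^2$ otherwise. In both cases it is at most $x^2/2$. Exchanging the two endpoints handles $\xi_j^1$. Therefore

$$
\mathbb E_0(\xi_j^0)^2\le e^{x^2V/2+C\tau^2V},\qquad\mathbb E_1(\xi_j^1)^2\le e^{(1-x)^2V/2+C\tau^2V}. \tag{12}
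$$

*Applying privacy.* The functions $\dot R_j=\partial_uR_{j,u}$, $j\notin T$, are centered under $P_0$. Differentiating $\mathbb E_0R_{j,u}R_{l,u'}=\mathbb Ee^{uu'\tau^2X_jX_l}$ and using isotropy gives

$$
\mathbb E_0\dot R_j\dot R_l=\tau^2\mathbb 1(j=l)+O(\tau^4).
$$

So the Gram matrix of any $2s/\gamma$ or fewer of them has norm at most $C\tau^2(1+s\tau^2)\le C\tau^2(1+V)$.

Fix $T,i,z_{-i}$, and apply (9) with $f_j=\xi_j^0\dot R_j$ for $j\notin T$ and $f_j=0$ on $T$. Integrate over $z_{-i}\sim P_0^{n-1}$ and divide by the $p-s+1\ge p/2$ choices of $j$. By Jensen's inequality, the $\xi^0$ part of the $i$th term of (11) has average at most

$$
C\mu\tau\sqrt{1+V}\,\big\{\max\mathbb E_0(\xi_j^0)^2/p\big\}^{1/2}.
$$

For the $\xi^1$ part, fix $S=T\cup\{j\}$ and use $P_1$ as the base law. The ratio $dP_u/dP_1$ has the same form as $R_{j,u}$, with $u-1$ in place of $u$. Averaging over $j\in S$ gives the same bound with $\mathbb E_1(\xi_j^1)^2/s$ inside the braces.

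Sum over $i$, integrate over $u$, and use (10) and (12). Squaring yields (8). ∎

### B.4 Proof of Lemma 4

Take $\sigma=1$. The convex set $\{\mathbb E\phi(Z)Z:|\phi|\le1\}$ has support function $w\mapsto\mathbb E|w^TZ|\ge c\|w\|_2$, so it contains a ball of radius $c/2$ about the origin. Choose $\phi$ with $|\phi|\le C$ and $\mathbb E\phi(Z)Z=v$. Define

$$
H_J(b)=v^Tb+\frac{\sqrt e}{n}\sum_{i\in J}\phi(Z_i)\sin(Y_i-Z_i^Tb).
$$

Our estimator is the one-step correction $\widehat t(D_J)=H_J(b_J)$, where $b_J$ is the minimum-norm least squares fit on $J$.

Write $\mathbf Z$ for the design matrix, $\widehat b=b_{[n]}$, and $\widehat e$ for the full-sample residual vector. For $|J|=n-d$, put $I=J^c$ and $\zeta_J=(\mathbf Z_J^T\mathbf Z_J)^+\nabla H_J(b_J)$, where $+$ denotes the pseudoinverse.

Let $\ell=\log(en/d)$ and $\varrho^2=(m'+d\ell)/n$. There are at most $e^{d\ell}$ sets $I$. The hypotheses make $\varrho$ as small as needed, and they give

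$$
\varrho^2\ell^2=m'\ell^2/n+(d/n)\ell^3\le C.
$$

Each of the following holds with probability at least $0.95$, simultaneously over $I$.

1. The eigenvalues of $\mathbf Z^T\mathbf Z/n$ lie in $[c,C]$, and $\|\mathbf Z_I\|_2^2\le Cn\varrho^2$. Indeed, a matrix with $n'$ independent isotropic sub-Gaussian rows has singular values within $C\sqrt{m'}+t$ of $\sqrt{n'}$, with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39). Whiten the rows and take a union bound.
2. $\|\widehat e_I\|_2^2\le Cd\ell$. Given $\mathbf Z$, this vector is centered Gaussian with covariance at most the identity, so a union bound applies.
3. $\|\mathbf Z_I\zeta_J\|_2^2\le Cd\ell\|\zeta_J\|_2^2$. For fixed $J$, the vector $\zeta_J$ is independent of the sub-Gaussian rows of $\mathbf Z_I$, so a union bound applies again.
4. $\|\mathbf Z^T\varepsilon\|_2/n+\|\nabla H_{[n]}(\theta)\|_2\le C\varrho$. Since $\mathbb E\cos\varepsilon=e^{-1/2}$, both vectors are averages of centered independent terms with second moment at most $Cm'$. Apply Markov's inequality.
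5. Either item 1 fails, or $|H_{[n]}(\widehat b)-v^T\theta|\le C/\sqrt n$. Given a design satisfying item 1, this difference is an odd, $C/\sqrt n$-Lipschitz function of the noise vector. Apply Gaussian concentration.

Work on the intersection, which has probability at least $3/4$. By item 1, $\mathbf Z_J^T\mathbf Z_J$ has smallest eigenvalue at least $cn$, and every $H_J$ has Hessian norm at most $C$. The normal equations give

$$
\widehat b-b_J=(\mathbf Z_J^T\mathbf Z_J)^{-1}\mathbf Z_I^T\widehat e_I,\qquad\|\widehat b-b_J\|_2\le C\varrho\sqrt{d\ell/n}.
$$

With item 4 this yields $\|b_J-\theta\|_2\le C\varrho$. Hence

$$
\|\nabla H_J(b_J)\|_2\le\|\nabla H_{[n]}(\theta)\|_2+C\sqrt d\,\|\mathbf Z_I\|_2/n+C\|b_J-\theta\|_2\le C\varrho,
$$

and $\|\zeta_J\|_2\le C\varrho/n$. Taylor's formula and items 2 and 3 now give

$$
|H_J(\widehat b)-H_J(b_J)|\le|(\mathbf Z_I\zeta_J)^T\widehat e_I|+C\|\widehat b-b_J\|_2^2\le C\varrho\ell\,d/n\le Cd/n.
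$$

The summands of $H_J$ are bounded, so $|H_{[n]}(\widehat b)-H_J(\widehat b)|\le Cd/n$. Item 5 and $d\ge\sqrt n$ complete the proof. ∎
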